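# A short proof of Gat's generalization bounds for incremental search classification algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gat bounded the overfit of an incremental search algorithm in terms of a number attached to the node at which the search stops. This paper gives a short proof of those bounds. The node number is Knuth's estimator of the size of a tree, and this turns the union bound over the tree into the expectation of a lower Riemann sum. With weights on the edges, the same argument covers greedy and randomized searches together. For the randomized perceptron it also gives a sharper bound.

*AMS subject classification.* Primary 62H30.
*Key words and phrases.* Overfit, self-bounding algorithms, search trees, perceptron.

## 1 Introduction

### 1.1 The classification setup

A training set $\mathcal S$ consists of $l$ independent examples $(x,y)$ drawn from an unknown distribution $\mathbf P$. For a classifier $c$, put $f_c(x,y)=\mathbf 1\{c(x)\ne y\}$. The overfit of $c$ is its expected error minus its empirical error:
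$$\mathbf E_{\mathbf P-\mathcal S}f_c=\mathbf E_{\mathbf P}f_c-\mathbf E_{\mathcal S}f_c .$$

Assume that every fixed classifier satisfies
$$\mathbf P(\mathbf E_{\mathbf P-\mathcal S}f_c>\epsilon)\le p(\epsilon),\tag{1}$$
where $p$ decreases strictly and continuously from $p(0)\ge1$ to $p(\infty)=0$. By continuity, (1) also holds with $\ge$ in place of $>$. Call $p$ *two-sided* if (1) holds for the absolute overfit. Hoeffding's bound $p(\epsilon)=2\exp(-2l\epsilon^2)$ is an example [9].

### 1.2 Incremental search and earlier work

An incremental search classification algorithm (ISCA) starts from a fixed classifier and modifies it one step at a time. Gat [1] showed that the overfit is small when few modifications are plausible at each step. His proof counts tree nodes by induction and takes a union bound over a sieve. For each kind of algorithm it then constructs a partial search tree, and a second, computable tree that covers it. Randomized algorithms also need random priorities, a truncation of the priority lists, and a separate error budget.

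Here all of this is derived from one inequality, Lemma 1. Each algorithm then needs only a calculation at a single node.

The closest earlier work is that of Freund [2] and of Langford and Blum [3], extended to continuous spaces in [4]. Bounding a nonrandom complexity by an observable one is Freund's idea. The simplest earlier argument that I know is the microchoice argument of [3], which divides the confidence among the offspring of each node. It does not directly give the bounds of [1], because it must pay for the freedom to stop. If stopping counts as a choice, then $k$ forced moves cost a factor $2^k$, whereas Gat's node number is $k+1$.

Several other ingredients are borrowed.

- The random walk identity in Lemma 1 is Knuth's [5].
- The width in Section 5 is the exponential of a maximal leakage, restricted to an event. Esposito, Gastpar and Issa [6] use maximal leakage to bound overfit.
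- The comparison of two plausible samples in Section 6 appears, for a single selection, in Zrnic and Fithian [7].
- The function $\beta$ plays a role like that of the shape function of Blanchard and Fleuret [8].

What this paper adds is the Riemann sum estimate for Knuth's walk and the resulting common proof.

## 2 Search trees and the main theorem

The possible histories of an ISCA $M$ form a rooted tree, fixed in advance, in which each node $v$ has a finite set $\operatorname{offsp}(v)$ of offspring. Node $v$ carries a classifier with error indicator $f_v$. A run is a path $v_0,v_1,\dots$ from the root, and its last node $v^M$ is the output. The algorithm is *greedy* if it only moves to offspring of least empirical error. Its rules for stopping and for breaking ties are arbitrary.

If the ancestors of $v$, listed from the root, have $d_0,\dots,d_{k-1}$ offspring, the number of $v$ is
$$n(v)=1+d_0+d_0d_1+\dots+d_0\cdots d_{k-1}.\tag{2}$$
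Computable bounds use the same formula with observed quantities. On leaving $v_k$, the algorithm *reports* a number $m_k\ge0$, and its counter is
$$n_k=1+m_0+m_0m_1+\dots+m_0\cdots m_{k-1},\qquad n_0=1.$$

Fix constants $N_i>0$ and $\delta_i\ge0$ with $\sum_i\delta_i\le\delta<1$. Put $i(n)=\min\{i:N_i\ge n\}$ and
$$\epsilon_p(n,D)=p^{-1}\!\left(\frac{\delta_{i(n)}}{N_{i(n)}D}\right),\qquad \epsilon_p(n)=\epsilon_p(n,1).$$
The value is $\infty$ if $i(n)$ does not exist.

The report [1] has no numbered theorem. The following statement collects its main result: the tree bounds (2)–(5) there, the partial tree bound of its Section 5.2, and the computable bound of its Sections 6 and 8.

**Theorem 1 (Gat).**

**(a)** *Attach a fixed, finite, nonempty set $\mathcal C_v$ of classifiers to each node. With probability at least $1-\delta$,*
$$\mathbf E_{\mathbf P-\mathcal S}f_c\le\epsilon_p(n(v),|\mathcal C_v|)\quad\text{for all }v\text{ and all }c\in\mathcal C_v .$$

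**(b)** *Let the events $A(v,n)$ satisfy $\mathbf P(\bigcap_jA(u_j,a_j))\ge1-\delta$ for every list of pairs $(u_j,a_j)$ in which, for each $N$, at most $N$ of the positive integers $a_j$ are $\le N$. Take a nonrandom subtree containing the root, with its own numbering $n_{\rm part}$. Suppose that, on the event $A(v,n_{\rm part}(v))$, $M$ cannot step out of the subtree from $v$. Then, with probability at least $1-2\delta$, $v^M$ lies in the subtree and its overfit is at most $\epsilon_p(n_{\rm part}(v^M))$.*

**(c)** *Let $M$ be greedy and $p$ two-sided, and fix numbers $D(v)\ge\max(1,|\operatorname{offsp}(v)|)$. Let $M$ report $m_k\ge|K_k|$, where*
$$K_k=\{u\in\operatorname{offsp}(v_k):\ \mathbf E_{\mathcal S}f_u<\mathbf E_{\mathcal S}f_{v_{k+1}}+4\epsilon_p(n_k,D(v_k))\}.$$
*With probability at least $1-2\delta$, every node of the run satisfies $\mathbf E_{\mathbf P-\mathcal S}f_{v_k}\le\epsilon_p(n_k)$.*

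Two-sidedness in (c) is also used in [1], where the tail bound is applied to absolute deviations.

## 3 A summation inequality for node numbers

Give each non-root node $u$ a weight $w(u)\ge0$, and define:

- $m(v)$, the total weight of the offspring of $v$;
- $W(v)$, the product of the weights on the path to $v$, including $w(v)$;
- $t(v)$, the product of $m$ over the ancestors of $v$, excluding $v$;
- $n(v)$, the sum of $t$ over $v$ and its ancestors.

At the root, $W=t=n=1$. If all weights equal 1, then $W=1$ and $n$ is the numbering (2).

**Lemma 1.** *For every nonincreasing function $\beta\ge0$ on $(0,\infty)$,*
$$\sum_vW(v)\,\beta(n(v))\le\int_0^\infty\beta(x)\,dx .$$

**Proof.** Let a random walk $V_0,V_1,\dots$ start at the root and move from $v$ to its offspring $u$ with probability $w(u)/m(v)$, halting if $m(v)=0$. Then $W(v)$ is $t(v)$ times the probability that the walk visits $v$. The left side therefore equals
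$$\mathbf E\sum_kt(V_k)\,\beta(n(V_k)).$$
The numbers $t(V_k)$ are the successive increments of $0,n(V_0),n(V_1),\dots$. So on every path this sum is a lower Riemann sum of $\beta$. □

## 4 Simultaneous confidence bounds

From now on, take
$$\beta(x)=\sum_{i:\,N_i\ge x}\frac{\delta_i}{N_i},\qquad \epsilon(n,D)=p^{-1}(\beta(n)/D),\qquad\epsilon(n)=\epsilon(n,1).$$
This $\beta$ is nonincreasing, with integral $\sum_i\delta_i\le\delta$. For $n\le n'$, the sum defining $\beta(n)$ includes the term $i(n')$ whenever that index exists. Hence
$$\epsilon(n,D)\le\epsilon_p(n',D)\qquad(1\le n\le n').\tag{3}$$

**Proof of Theorem 1(a).** By (1) and (3), the claim fails at $v$ with probability at most $\beta(n(v))$. Sum over $v$, using Lemma 1 with unit weights. □

**Proof of Theorem 1(b).** Apply Lemma 1 to the subtree, with unit weights and the indicator of $(0,N]$. It shows that at most $N$ nodes have $n_{\rm part}\le N$. So with probability at least $1-\delta$ all the events $A(v,n_{\rm part}(v))$ occur, and $M$ stays in the subtree. Now apply (a) to the subtree. □

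The constants $N_i,\delta_i$ serve only to match the statement in [1]. Every bound below also holds with $\epsilon$ in place of $\epsilon_p$, for any nonincreasing $\beta\ge 0$ of integral at most $\delta$, such as $\delta/(1+x)^2$.

## 5 ISCAs as random walks

Write $\omega$ for the data. Given $\omega$, let $q_\omega(u)$ be the probability that $M$, having reached the parent of $u$, moves to $u$. For a deterministic algorithm this is 0 or 1.

For each node $v$ and real $n\ge1$, choose an event $A(v,n)$ determined by the data, called a *test*. Its *width* is
$$\mu(v,n)=\sum_{u\in\operatorname{offsp}(v)}\ \sup_{\omega\in A(v,n)}q_\omega(u),$$
where an empty supremum is 0. Call the reports *valid* if $m_k\ge\mu(v_k,n)$ whenever $n\le n_k$ and $\omega\in A(v_k,n)$.

**Lemma 2.** *Suppose that each test $A(v,n)$ fails with probability at most $C\beta(n)$, and that the reports are valid. Then, with probability at least $1-C\delta$, for every node $v_k$ of the run there is an $n\le n_k$ with $\omega\in A(v_k,n)$.*

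**Proof.** Assign nonrandom weights from the root down. Once $n(v)$ is known, put $A_v=A(v,n(v))$, and give each offspring $u$ of $v$ the weight $w(u)=\sup_{\omega\in A_v}q_\omega(u)$. Thus $m(v)=\mu(v,n(v))$.

Given data that pass these tests at all ancestors of $v$, the algorithm reaches $v$ with probability at most $W(v)$. So the probability that $v$ is the first node of the run to fail its test is at most $W(v)\,C\beta(n(v))$. By Lemma 1, these probabilities sum to at most $C\delta$.

If no test on the run fails, validity gives $n(v_k)\le n_k$ and $m(v_k)\le m_k$ successively for $k=0,1,\dots$. Take $n=n(v_k)$. □

## 6 Application to greedy algorithms

**Proof of Theorem 1(c).** Let $A(v,n)$ be the event that
$$|\mathbf E_{\mathbf P-\mathcal S}f_v|<\epsilon(n)\quad\text{and}\quad|\mathbf E_{\mathbf P-\mathcal S}f_u|<\epsilon(n,D(v))\ \text{ for all }u\in\operatorname{offsp}(v).$$
It fails with probability at most $2\beta(n)$. Let $U(v,n)$ be the set of offspring that minimize the empirical error for some sample passing this test. Since $M$ is greedy, $\mu(v,n)\le|U(v,n)|$.

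Suppose that two samples $\mathcal S$ and $\tilde{\mathcal S}$ pass, with minimizers $u^*$ and $u$ respectively. Writing $\epsilon=\epsilon(n,D(v))$, we have
$$\mathbf E_{\mathcal S}f_u<\mathbf E_{\tilde{\mathcal S}}f_u+2\epsilon\le\mathbf E_{\tilde{\mathcal S}}f_{u^*}+2\epsilon\le\mathbf E_{\mathcal S}f_{u^*}+4\epsilon .$$
By (3), it follows that
$$U(v_k,n)\subseteq K_k\quad\text{whenever }n\le n_k\text{ and }\omega\in A(v_k,n).\tag{4}$$
The reports are therefore valid. Lemma 2 with $C=2$, followed by (3), gives the claim. □

This completes the proof of Theorem 1. The two discrete examples of [1], both with $d$ binary features, are cases of (c). At level $k$, take $D=(d-k)2^{2^{k+1}}$ for the projection histogram algorithm ($k<d$), and $D=2(k+1)d$ for the greedy classification tree.

## 7 Application to randomized search-correct algorithms

A randomized search-correct algorithm starts from a fixed classifier. At each step it either stops, or draws a misclassified training point $z$ uniformly and replaces its classifier $c$ by $T(c,z)$, for a fixed map $T$. The randomized perceptron is an example.

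### 7.1 Conditioning

The classifiers now depend on the examples, so I condition as in Sections 9 and 10 of [1]. Draw a pool of $2l$ independent examples, and let $\mathbf Q$ be its empirical distribution. An independent uniform permutation $\omega$ divides the pool into halves $\mathcal S$ and $\mathcal S'$. Given the pool, the search tree is fixed, and Sections 2–6 apply with $\mathbf E_{\mathbf Q}$ in place of $\mathbf E_{\mathbf P}$. The bounds in those two sections of [1] are derived in this conditional space.

Here $p$ is a two-sided tail bound for $\mathbf E_{\mathbf Q-\mathcal S}$, valid for every pool. Hoeffding's inequality for sampling without replacement [9] gives $p(\epsilon)=2\exp(-2l\epsilon^2)$ for every fixed $[0,1]$-valued function on the pool.

To return to $\mathbf P$, let $\hat\epsilon$ be any function of the training set and the run, and put $f=f_{v^M}$. Then
$$\mathbf P(\mathbf E_{\mathbf P-\mathcal S}f>2\hat\epsilon+1/l)\le2\,\mathbf P(\mathbf E_{\mathbf Q-\mathcal S}f>\hat\epsilon).\tag{5}$$
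Indeed, given the training set and the run, $l\,\mathbf E_{\mathcal S'}f$ is binomial. It is therefore at least the integer part of its mean with probability at least $1/2$ [10]. Since $\mathbf E_{\mathbf Q-\mathcal S}f=(\mathbf E_{\mathcal S'}f-\mathbf E_{\mathcal S}f)/2$, (5) follows.

### 7.2 The bound

Write $s_k=\mathbf E_{\mathcal S}f_{v_k}$ and $\epsilon_k=\epsilon_p(n_k)$. The reports are as follows.

- **Large error:** If $s_k>2\epsilon_k$, put $r_k=s_k/(2s_k-2\epsilon_k)$ and report $m_k=1/(1-r_k)$.
- **Small error:** Otherwise, report $m_k=2l$. The formula in [1] gives no bound in this case.

**Corollary 1.** *With probability at least $1-\delta$, every node of the run satisfies $\mathbf E_{\mathbf Q-\mathcal S}f_{v_k}\le\epsilon_p(n_k)$. Larger reports are also allowed.*

**Proof.** Use the tests $A(v,n)=\{|\mathbf E_{\mathbf Q-\mathcal S}f_v|<\epsilon(n)\}$, for which $C=1$. Put $a=\mathbf E_{\mathbf Q}f_{v_k}$. The node $v_k$ has $2la$ offspring, one for each misclassified pool point, so the report $2l$ is always valid.

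Suppose that $s_k>2\epsilon_k$, $n\le n_k$ and $\omega\in A(v_k,n)$. Then $a>s_k-\epsilon_k>\epsilon_k$. Every sample passing this test contains more than $l(a-\epsilon_k)$ misclassified points, and $M$ chooses uniformly among them. Hence
$$\mu(v_k,n)\le\frac{2la}{l(a-\epsilon_k)}\le\frac{2(s_k-\epsilon_k)}{s_k-2\epsilon_k}=\frac1{1-r_k}.$$
Apply Lemma 2 and (3). □

### 7.3 Comparison with the original bound

Gat fixes positive constants $\eta_k$ with sum $\eta$, reports $\log\eta_k/\log r_k$, and obtains the level $1-\delta-\eta$. Assume $\eta\le1/2$, since otherwise that level gives nothing in (5).

The convex function $\log_4(1/x)-(1-x)$ vanishes at $1/2$ and $1$. It is therefore nonpositive on $[1/2,1]$, which contains $r_k$, and nonnegative on $(0,1/2]$. With $\theta_k=\min\{1,\log_4(1/\eta_k)\}$, this gives
$$\frac{\log\eta_k}{\log r_k}\ge\frac{\theta_k}{1-r_k},\qquad 1-\theta_k\le\eta_k .$$

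If every $\eta_k\le1/4$, then $\theta_k=1$, and Corollary 1 gives Gat's bound at the better level $1-\delta$. In general, abort the algorithm at level $k$ with independent probability $1-\theta_k$. This multiplies the widths at that level by $\theta_k$, which makes Gat's reports valid. It changes the run with probability at most $\eta$, so his level $1-\delta-\eta$ follows.

## 8 Application to classification trees with continuous features

Keep the conditioning of Section 7.1, with $p$ valid for $[0,1]$-valued functions. An offspring splits one leaf along one of $d$ coordinates, at the value of a pool point, and gives the two sides opposite labels. Let each pool point generate $B(v)$ offspring of $v$, so that $D(v)=2lB(v)$. If a point may split only the leaf containing it, then $B=2d$.

Every split has the same empirical error as some split at a training point. An algorithm that minimizes over the latter is therefore greedy, and Theorem 1 applies directly. However, $K_k$ involves the unseen half of the pool. A computable bound uses the set $K_k^{\mathcal S}$ of its members generated by training points.

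**Corollary 2.** *Report $m_k=2|K_k^{\mathcal S}|+2lB(v_k)\,\epsilon_p(n_k)$. With probability at least $1-3\delta$, every node of the run satisfies $\mathbf E_{\mathbf Q-\mathcal S}f_{v_k}\le\epsilon_p(n_k)$.*

**Proof.** Given the pool, the set $U=U(v,n)$ of Section 6 is nonrandom. Let $g(j)$ be the number of its members generated by the $j$th pool point, divided by $B=B(v)$. Add the condition $\mathbf E_{\mathbf Q-\mathcal S}g<\epsilon(n)$ to the test of Section 6, so that $C=3$. The width is still at most $|U|$. If this test passes at $v_k$ with $n\le n_k$, then (3) and (4) give
$$|U|=2lB\,\mathbf E_{\mathbf Q}g\le2lB\,\mathbf E_{\mathcal S}g+2lB\,\epsilon(n)\le m_k .$$
Apply Lemma 2 and (3). □

The last procedure in [1] has $l\epsilon_p$ in place of $2lB\epsilon_p$, and $2d(l+1)$ in place of $D$. These constants appear to overlook that one point generates several splits, and that test points generate splits too. I do not claim them. Theorem 1 is unaffected.

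## 9 Conclusions

The tree bound, the partial tree bound and the computable greedy bound of [1] follow, with their original constants, from one Riemann sum estimate. The estimate replaces both the inductive count of nodes and the union bound over a sieve. Its weighted form makes it unnecessary to construct partial and covering trees for each algorithm. For search-correct algorithms it also removes the random priorities, their truncation and the error budget $\eta$. Matching lower bounds are not considered here.
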